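# Changepoint in a Latent Input under Unknown Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear relation whose input and output are both observed with error, and whose slope changes when the *unobserved* input crosses an unknown threshold. The error vector is only assumed to be centrally symmetric. Its law and the dependence between its coordinates are unknown, it need not have moments, and there are no replicates, instruments or validation data. A straight line is in general not identified under these conditions. We prove that a broken line is identified, for every continuous input distribution with one light tail. We then determine exactly when the parametric rate is available. Unless the input density is log-quadratic on both sides of the threshold, the threshold and both lines admit a $\sqrt n$-consistent and asymptotically normal estimator, which minimizes a smallest singular value. In the remaining case, no estimator is locally uniformly faster than $n^{-1/6}$, even under normal errors. We also give a consistent changepoint test and a confidence region whose levels hold for every sample size.

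## 1. Introduction and main aims

Pešta (2019) detects a change in an errors-in-variables relation through the smallest singular values of partial data matrices. His method needs two things to be known: the order in which the observations pass through the change, and the error covariance matrix up to a factor. In three of his motivating examples (folate intake, vocabulary tests and toxic doses), the change occurs at an unknown *level of the true input*. The order is then hidden by the measurement error. The covariance requirement looks unavoidable, because without it the slope of a straight line cannot be estimated consistently, even under normal errors (Reiersøl, 1950; Nussbaum, 1977).

Our *main aim* is to remove both requirements. The change itself turns out to supply the missing information.

Thresholds in an error-prone input were studied by Küchenhoff and Carroll (1997), Carroll et al. (1999), Gössl and Küchenhoff (2001), and Staudenmayer and Spiegelman (2002). These works use parametric models or additional information on the errors. Adjusted least squares fits two lines without modelling the input, but assumes normal errors with a covariance known up to a factor (Usevich and Markovsky, 2014; Shklyar, 2016). Schennach and Hu (2013) and Gassiat et al. (2022) identify nonlinear relations without side information, and Capitao-Miniconi and Gassiat (2022) reach an almost parametric rate for a sphere. These three papers rely on independent error coordinates. They therefore exclude normal errors with an unrestricted covariance.

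We use the fact that a symmetric error preserves the *phase* of a characteristic function near the origin. This idea is not ours. It appears in signal reconstruction (Hayes, 1982), finite mixtures (Hunter et al., 2007; Butucea and Vandekerkhove, 2014), deconvolution (Delaigle and Hall, 2016), and straight-line regression (Nghiem et al., 2020). There, the latent law has to be finitely supported or satisfy an asymmetry or indecomposability condition. We show that a kink makes such conditions unnecessary, and we classify the input laws for which it yields the rate $n^{-1/2}$. We know of no earlier identification theorem or consistent estimator for a latent threshold when the input law is unknown and the errors are dependent with an unknown law.

### 1.1. Outline

Section 2 introduces the model. Section 3 contains the assumptions and the two identification results on which everything else rests. Section 4 presents the test, the estimator and the lower bound. Conclusions follow, and all proofs are in Appendix A.

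## 2. Changepoint in the latent input

We observe $W_i=(X_i,Y_i)$, $i=1,\dots,n$, where
$$X_i=Z_i+\Theta_i,\qquad Y_i=f_\vartheta(Z_i)+\varepsilon_i,\tag{$\mathcal M$}$$
$$f_\vartheta(z)=\eta+\beta(z-\tau)+\delta(z-\tau)_+,\qquad \vartheta=(\tau,\eta,\beta,\delta).$$
The slope changes from $\beta$ to $\beta+\delta$ at the *changepoint* $\tau$. The hypotheses are
$$\mathcal H_0:\ \delta=0\qquad\text{and}\qquad\mathcal H_A:\ \delta\ne0.$$
The $Z_i$ are unknown constants in an arbitrary order, so the model is functional. Random inputs that are independent of the errors are covered by conditioning. We write $G_n$ for the empirical distribution of $Z_1,\dots,Z_n$.

## 3. Phase principle

### 3.1. Assumptions

**Assumption E.** The vectors $e_i=(\Theta_i,\varepsilon_i)$ are independent and identically distributed, and $-e_1$ has the same law as $e_1$.

This allows every centred normal, Student or Cauchy vector, with any scatter matrix. The characteristic function $S$ of $e_1$ is real.

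Let $\mathcal L$ be the set of laws $G$ with a *light left tail*, meaning that $\int e^{-cz}G(dz)<\infty$ for all $c>0$. A light right tail is handled by reflection. Fix a weakly closed set of laws $\mathcal G\subset\mathcal L$ and a compact set $\mathcal K\subset\mathbb R^4$ containing $\vartheta$. For doses or intakes, $\mathcal G$ can be the set of all laws on $[0,\infty)$. Normal inputs are admitted by $\mathcal G=\{G:\int\exp(z_-^{3/2})\,dG\le M\}$ with a large $M$.

**Assumption D.** The laws $G_n$ belong to $\mathcal G$ and converge weakly to a law $G$, and $\int|z|\,dG_n\to\int|z|\,dG<\infty$. The law $G$ has no atoms, and $0<G((\tau,\infty))<1$.

We call $G$ *piecewise normal at $\tau$* if, on each of the half-lines $(-\infty,\tau)$ and $(\tau,\infty)$, it has a density whose logarithm is a polynomial of degree at most two. Normal laws are of this kind. No law that is bounded below is.

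### 3.2. Identification

For $\xi=(s,t)$, put
$$\Phi_{\vartheta,G}(\xi)=\int e^{i\{sz+tf_\vartheta(z)\}}G(dz).$$
The empirical characteristic function $\hat\phi_n(\xi)=n^{-1}\sum_je^{i\xi\cdot W_j}$ has expectation $\phi_n=S\,\Phi_{\vartheta,G_n}$. Since $S>0$ near the origin, the data reveal the phase of $\Phi_{\vartheta,G}$ there.

**Theorem 3.1 (Identification).** *Let $\delta\neq0$, and let $G\in\mathcal L$ have no atoms and satisfy $0<G((\tau,\infty))<1$. Let $\tilde\vartheta\in\mathbb R^4$ and $\tilde G\in\mathcal L$ be arbitrary. If $\Phi_{\vartheta,G}\overline{\Phi_{\tilde\vartheta,\tilde G}}$ is real in a neighbourhood of the origin, then $\tilde\vartheta=\vartheta$ and $\tilde G=G$.*

The law $G$ may be symmetric or normal. The competitor may have atoms, and it may be a straight line.

### 3.3. First-order identification

For $\delta\ne0$, define the *ray coordinates* $L_\vartheta(X,Y)=(x,y)$ by
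$$x=\{Y-\eta-\beta(X-\tau)\}/\delta,\qquad y=x-(X-\tau).$$
This affine map sends $(z,f_\vartheta(z))$ to $((z-\tau)_+,(\tau-z)_+)$, so the broken line becomes the two positive half-axes. If $L_\vartheta(w)=Mw+m$, write $g^\vartheta(\omega)=e^{i\omega\cdot m}g(M^\top\omega)$ for any function $g$. This operation turns the characteristic function of $W$ into that of $L_\vartheta(W)$.

Fix a square $\mathcal Q=[-r,r]^2$. Let $\mathbb H$ be the real Hilbert space of functions $C\in L^2(\mathcal Q;\mathbb C)$ such that
$$C(\omega)=C_1(\omega_1)+C_2(\omega_2),\qquad C(-\omega)=\overline{C(\omega)}.$$
The characteristic function of any law on the axes belongs to $\mathbb H$. Define $F\in\mathbb H$ and $\dot F$ by
$$(\Phi_{\vartheta,G})^{\vartheta+\Delta}=F+\dot F\Delta+o(|\Delta|),\qquad\Delta\in\mathbb R^4 .$$

**Proposition 3.2.** *Let $\mathcal H_A$ and Assumption D hold, and let $G$ not be piecewise normal at $\tau$. If $C\in\mathbb H$ and $(C+\dot F\Delta)\overline F$ is real almost everywhere on $\mathcal Q$, then $\Delta=0$ and $C$ is a real multiple of $F$.*

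## 4. Nuisance-parameter-free inference

### 4.1. Changepoint test statistic

Let $\|\cdot\|$ be the $L^2$ norm with respect to the standard normal law on $\mathbb R^2$. Define
$$\mathscr D_n(\vartheta')=\sqrt n\,\inf_{G'\in\mathcal G}\ \inf_{S':\mathbb R^2\to[-1,1]}\big\|\hat\phi_n-S'\Phi_{\vartheta',G'}\big\|.$$
The inner infimum is explicit: at each $\xi$, it projects a complex number on a segment. With $c_\alpha=1+\sqrt{2\log(1/\alpha)}$, the test statistic and the confidence region are
$$\mathscr T_n=\inf\{\mathscr D_n(\vartheta'):\vartheta'\in\mathcal K,\ \delta'=0\},\qquad \mathscr C_n=\{\vartheta'\in\mathcal K:\mathscr D_n(\vartheta')\le c_\alpha\}.$$

**Theorem 4.1 (Level and coverage).** *Let Assumption E hold and let $G_n\in\mathcal G$. Then $\mathsf P(\vartheta\in\mathscr C_n)\ge1-\alpha$ for every $n$. Under $\mathcal H_0$, $\mathsf P(\mathscr T_n>c_\alpha)\le\alpha$.*

For vanishing changes we use one more condition. For real $u$ near zero, put
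$$m_1(u)=\operatorname{Re}\frac{\int ze^{iuz}dG}{\int e^{iuz}dG},\qquad m_2(u)=\operatorname{Re}\frac{\int(z-\tau)_+e^{iuz}dG}{\int e^{iuz}dG}.$$

**Assumption C.** The functions $1,m_1,m_2$ are linearly independent on every neighbourhood of zero.

This holds for an exponential $G$, where $m_1$ is rational and $m_2$ is analytic but not rational. It fails for a symmetric $G$. It is used only in part (ii) of the next theorem.

**Theorem 4.2 (Under alternatives).** *Under Assumptions D and E, $\mathscr T_n\to\infty$ in probability in each of the following cases:*

*(i) $\delta\neq0$ is fixed;*

*(ii) $\tau,\eta,\beta$ are fixed, $\delta=\delta_n\to0$, $\sqrt n|\delta_n|\to\infty$, and Assumption C holds.*

### 4.2. Changepoint estimator

Let $\bar\vartheta_n\in\mathcal K$ satisfy $\mathscr D_n(\bar\vartheta_n)\le\inf_{\mathcal K}\mathscr D_n+1$. We refine this estimator using
$$\lambda_n(\vartheta')=\inf\Big\{\big\|\operatorname{Im}\big(\hat\phi_n^{\vartheta'}\,\overline C\big)\big\|_{\mathcal Q}^2:\ C\in\mathbb H,\ \|C\|_{\mathcal Q}=1\Big\},$$
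where $\|\cdot\|_{\mathcal Q}$ is the norm of $L^2(\mathcal Q)$. This is the squared smallest singular value of a real-linear operator built from the data. It plays the role that the total least squares criterion has when the error covariance is known. Let $\hat\vartheta_n$ minimize $\lambda_n$ over the ball $|\vartheta'-\bar\vartheta_n|\le n^{-1/4}$. If that ball meets $\{\delta'=0\}$, put $\hat\vartheta_n=\bar\vartheta_n$.

**Theorem 4.3 (Parametric rate).** *Let $\mathcal H_A$ and Assumptions D and E hold. Put*
$$R_n=\sup\{|\vartheta'-\vartheta|:\vartheta'\in\mathscr C_n\cup\{\bar\vartheta_n\}\}.$$

*(i) $R_n\to0$ in probability.*

*(ii) If $G$ is not piecewise normal at $\tau$, then $R_n=O_{\mathsf P}(n^{-1/2})$.*

*(iii) If, in addition, $S(M^\top\omega)>0$ on $\mathcal Q$, then*
$$\sqrt n(\hat\vartheta_n-\vartheta)=\frac1{\sqrt n}\sum_{i=1}^n\psi(W_i)+o_{\mathsf P}(1)\xrightarrow{\mathsf D}\mathsf N(0,V).$$
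*Here $\psi$ is bounded and continuous, $\mathsf E\psi(W_i)=0$ for every $i$, and $V=\lim n^{-1}\sum_i\mathsf E\,\psi(W_i)\psi(W_i)^\top$.*

The extra condition in (iii) always holds for small $r$. For normal, Student and Cauchy errors it holds for every $r$. The rate is optimal in general, since translating the data gives a regular location submodel under nonsingular normal errors.

**Remark 4.4.** Parts (i) and (ii) are locally uniform. They remain true when the parameter and the error law depend on $n$ and converge, with the assumptions imposed on the limits. They also remain true for $\alpha$-mixing errors with summable coefficients and a common symmetric marginal law.

### 4.3. The exceptional inputs

The condition in Theorem 4.3(ii) is necessary.

**Theorem 4.5 (Lower bound).** *Let $\delta\ne0$, let $G\in\mathcal L$ be piecewise normal at $\tau$, and let $\Sigma$ be positive definite. There are $c>0$ and two sequences $(\vartheta_n^\pm,G_n^\pm,\Sigma_n^\pm)\to(\vartheta,G,\Sigma)$ such that, for large $n$,*
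$$|\vartheta_n^+-\vartheta_n^-|\ge cn^{-1/6},\qquad d_{TV}(\mathsf P_n^+,\mathsf P_n^-)\le\tfrac12 .$$
*Here $\mathsf P_n^\pm$ is the law of $n$ independent observations with parameter $\vartheta_n^\pm$, inputs drawn from $G_n^\pm$, and $\mathsf N(0,\Sigma_n^\pm)$ errors. The laws $G_n^\pm$ have densities and uniformly sub-Gaussian left tails, and they converge in total variation and in first absolute moment. If $G$ is normal with mean different from $\tau$, then also $|\tau_n^+-\tau_n^-|\ge cn^{-1/6}$.*

Consequently, every estimator errs by at least $cn^{-1/6}/2$ with probability at least $1/4$ under one of the two laws.

## 5. Conclusions

A changepoint in the latent input can be detected and estimated without knowing the order of the inputs, their distribution, or anything about the error law beyond its symmetry. Normality of the input destroys identification of a straight line under normal errors. For a broken line it only slows down the rate, and among the inputs of Assumption D the piecewise normal ones are the only laws that do so.

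We have not determined the exact rate in the exceptional case. Skewed errors, two heavy tails and several changepoints are not covered. The results are theoretical, and we make no claim about computing $\mathscr D_n$ efficiently or about power in small samples.

## Appendix A. Proofs

Unless stated otherwise, we work in the ray coordinates of $\vartheta$ and use Laplace variables $(u,v)=-i\omega$. The law $\mu$ of the error-free point consists of nonzero atomless measures $G_1$ and $G_2$ on the positive $x$- and $y$-axes. Hence
$$F(u,v)=A(u)+B(v),\qquad A(u)=\int e^{-ux}G_1(dx),\qquad B(v)=\int e^{-vy}G_2(dy).$$
The function $A$ is holomorphic for $\operatorname{Re}u>0$, and $B$ is entire because $G\in\mathcal L$. A star denotes reflection, $g^*(u,v)=g(-u,-v)$. For transforms of real measures at imaginary arguments, reflection is complex conjugation. As $v\to+\infty$,
$$B(v)\to0,\qquad B^*(v)\to\infty.\tag{A.1}$$
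A *segment* is an interval of the imaginary axis around $0$. Suprema over parameters are understood in outer probability. We use three classical facts.

* **(F1)** Two functions that are holomorphic on opposite sides of a segment, continuous up to it and equal on it continue each other analytically (Morera's theorem). In particular, such a function is determined by its values on the segment.
* **(F2)** If the Laplace transform of a finite positive measure agrees on a segment with a function holomorphic at $0$, then it converges in a strip around the imaginary axis. A finite endpoint of its real interval of convergence is a singular point (Lukacs, 1970, Theorem 7.1.1).
* **(F3)** Let $\nu$ be a nonzero finite atomless measure on $(0,\infty)$. If $g\ge0$ is locally integrable and $\int g(x+y)\nu(dx)=g(y)$ for $y\geq0$, then $g(y)=ce^{ay}$ almost everywhere (Lau and Rao, 1982).

### Proof of Theorem 3.1

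Let $\tilde\mu$ be the competing law in the same coordinates, and let $\tilde F$ be its transform. It consists of two *pieces*, carried by rays with a common apex. If $\tilde\delta=0$, we regard it as a single piece. The assumption says that
$$F\tilde F^*=F^*\tilde F\tag{A.2}$$
for small imaginary arguments. Let $\tilde u$ be the scalar product of $(u,v)$ with the direction in which the competitor's input tends to $+\infty$. Since $\tilde G\in\mathcal L$, the transform $\tilde F$ converges when $\operatorname{Re}\tilde u\ge0$.

*Step 1. Either $F$ and $\tilde F$ are both entire, or neither is entire and $\tilde u$ is a positive multiple of $u$.*

Suppose that a real vector $d$ makes $\Xi(z)=F(zd)\tilde F(-zd)$ converge for $\operatorname{Re}z\ge0$. This is the Laplace transform of a probability law, and $\Xi(z)=\Xi(-z)$ on a segment. By (F1) and (F2), that law is symmetric. Therefore $\Xi$, and with it both factors, converges for all real $z$.

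If $u$ and $\tilde u$ are not proportional, choose $d$ with $u(d)>0>\tilde u(d)$. Then both transforms are entire. If they are proportional, the factor is positive, because both rays point towards increasing input. In that case, if one transform is entire, a vector $d$ with a suitable sign of $u(d)$ shows that the other is entire too.

*Step 2. Some piece of $\tilde\mu$ is parallel to the $x$-axis and has more than one support point. In the entire case, the same holds for the $y$-axis.*

In the non-entire case this follows from Step 1. In the entire case the two axes play the same role, so suppose that the claim fails for the $x$-axis. Now (A.2) holds on the real plane. We evaluate it at $(u,v+k)$, with $(u,v)$ in a real disc and $k\to\infty$. By (A.1), uniformly on the disc,
$$\log F-\log F^*=\log A(u)-\log B(-v-k)+o(1).\tag{A.3}$$

Let $\tilde F_j$ be the transforms of the nonzero pieces. Up to a linear term given by the common apex, $\log\tilde F_j=\chi_j(\tilde u_j)$, where $\tilde u_j$ is a linear form. By our supposition, either $\chi_j$ is affine or $\tilde u_j$ is not proportional to $u$. We claim that, along a subsequence and on a smaller disc,
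$$\log\tilde F=\log\tilde F_j+\log(1+ce^{\ell(u,v)})+o(1)\tag{A.4}$$
for some $j$, some $c\ge0$ and some linear form $\ell$, none of which depends on $k$.

This is trivial for a single piece. For two pieces, the $\chi_j$ are convex and nonincreasing, and the shift drives $\tilde u_j$ to $\pm\infty$ unless $\chi_j$ is affine. So each $\chi_j'$ converges, uniformly on the disc, to a constant in $[-\infty,0]$. Consider
$$\log(\tilde F_2/\tilde F_1)=\chi_2(\tilde u_2)-\chi_1(\tilde u_1).$$
If both constants are finite, a subsequence of this function converges uniformly to an affine function or to $\pm\infty$, which gives (A.4). Otherwise, pass to a subsequence on which it has a fixed sign at the centre of the disc. In the coordinates $(\tilde u_1,\tilde u_2)$, take the open quadrant at the centre where the increments of both terms have that sign. On a closed disc inside this quadrant, the function diverges uniformly. This gives (A.4) with $c=0$.

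The same argument applies to $\tilde F^*$, with some $c'$ and $\ell'$. Equate (A.3) with the difference of the two expansions. Apply finite differences with small steps in the following directions:

* twice along $(1,0)$;
* along the kernel of each of $\tilde u_1,\tilde u_2,\ell,\ell'$ that is not a multiple of $u$.

These differences remove every term that depends on $k$, apart from the $o(1)$, and each direction has a nonzero $u$-coordinate. In the limit, a product of differences with arbitrary small steps annihilates, on an interval, a function of the form
$$\chi(u)=\log A(u)-\log(1+ce^{au})+\log(1+c'e^{a'u}),\qquad c,c'\ge0 .$$
Being real analytic, $\chi$ is a polynomial. It is $O(u)$ as $u\to+\infty$, so it is affine. Then $A(u)(1+c'e^{a'u})=e^{\chi(u)}(1+ce^{au})$ equates the transforms of an atomless and an atomic measure. This is a contradiction.

*Step 3. The piece parallel to the $x$-axis lies on that axis.*

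Let it lie on the line $y=y_1$. Write $\tilde F=e^{-vy_1}\tilde A(u)+H(u,v)$, where the first term accounts for all the mass on this line. The function $H$ is entire and comes from a ray transversal to the line. For a fixed small imaginary $u$, (A.2) holds for all $v$. It is thus an identity between convolutions of complex measures in $y$.

Convolution with $G_2$ produces no atoms. If $y_1\ne0$, the level $-y_1$ contains at most one point of the transversal ray. Comparing the atoms at $y_1$ then shows that $|\tilde A(u)|$ equals the mass of this point, for all small imaginary $u$. This is impossible for a measure with more than one support point. Hence $y_1=0$, and comparing the atoms at $0$ gives $A\tilde A^*=A^*\tilde A$. What remains of (A.2) is
$$AH^*-A^*H+\tilde A^*B-\tilde AB^*=B^*H-BH^*.\tag{A.5}$$
Here $H(u,v)=e^{bu}\tilde B(v+\gamma u)$, where $b,\gamma$ are real and $\tilde B$ is the transform of a measure on $(0,\infty)$ or on $(-\infty,0)$. This measure is nonzero, since otherwise (A.5) at $u=0$ gives $B=B^*$.

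*Step 4. We have $\gamma=0$.*

In the entire case this is part of Step 2. Consider the non-entire case, and suppose that $\gamma\ne0$. Since $G_2$ has no atoms,
$$H(u,\cdot)\text{ is a multiple of }B\text{ or of }B^*\text{ for at most one }u.\tag{A.6}$$
Two of the functions $H,H^*,B,B^*$ come from $y>0$ and two from $y<0$. So they are linearly independent in $v$ for all but at most two values of $u$. Evaluate (A.5) at four suitable points $v$ and apply Cramer's rule. It follows that $A$ and $\tilde A$ agree on a segment with functions meromorphic on $\mathbb C$. These are bounded on the segment, and hence holomorphic at $0$.

By (F2), $A$ and $\tilde A$ converge to the right of poles $-\kappa<0$ and $-\tilde\kappa<0$. Letting $u\uparrow\min(\kappa,\tilde\kappa)$ in (A.2) with $v=0$ gives $\kappa=\tilde\kappa$. For real $v$ and $u\uparrow\kappa$,
$$\tilde F/F=\tilde F^*/F^*=(\tilde A^*/A^*)(1+o(1)).$$
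So $\tilde F(\kappa,v)/F(\kappa,v)$ does not depend on $v$. In particular, $\tilde B$ comes from $y>0$.

Choose $\sigma$ with $B(\sigma)<A(\kappa)$. For every real $u<\kappa$ close to $\kappa$, we have $A(u)>B(\sigma)$ and $A(-u)>B(-\sigma-1)$. Then $\tilde F/F$ is bounded and holomorphic in $\operatorname{Re}v>\sigma$, and so is $\tilde F^*/F^*$ in $\operatorname{Re}v<\sigma+1$. They agree on the overlap, so by Liouville's theorem they are constant in $v$. Thus $H(u,\cdot)$ is a multiple of $B$ for all these $u$, contrary to (A.6).

*Step 5. Conclusion.*

Now $H=e^{bu}\tilde B(v)$. If $\tilde B,\tilde B^*,B,B^*$ were linearly independent, (A.5) would express $A$ as a combination of $1$ and $e^{2bu}$ on a segment. By (F1), $G_1$ would then be atomic. Hence $\tilde B=cB^*$ or $\tilde B=cB$, with $c>0$.

In the first case, the term $ce^{bu}(B^*)^2$ dominates all others in (A.5) as $v\to\infty$, which is impossible. In the second case, (A.5) reads
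$$(cAe^{-bu}-\tilde A)B^*-(cA^*e^{bu}-\tilde A^*)B=c(e^{bu}-e^{-bu})BB^*.$$
Dividing by $B^*$ and using (A.1) gives $\tilde A=cAe^{-bu}$. The left side therefore vanishes, so $b=0$ and $\tilde F=cF$. Both measures have mass one, so $\tilde\mu=\mu$ by (F1). Each line of $f_\vartheta$ carries infinitely many support points, so $\mu$ determines both $\vartheta$ and $G$. ∎

**Lemma A.1.** *Let $A$ be the Laplace transform of a nonzero finite atomless measure $G_1$ on $(0,\infty)$ with a finite mean.*

*(a) A relation $p_1A+p_2A'+qA^*=p_0$ with polynomial coefficients that holds on a segment holds on the whole imaginary axis. In particular, $1,u,A,A^*$ are linearly independent on every segment.*

*(b) If $AA^*\in\operatorname{span}(1,A,A^*)$ on a segment, then $G_1$ is a multiple of an exponential law.*

*Proof.* (a) If $q=0$, use (F1). Otherwise, (F1) extends $qA^*$ holomorphically across $0$. The bounded function $A^*$ then extends too, and (F2) makes all terms holomorphic in a strip. The independence follows by Fourier inversion.

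(b) After symmetrization the relation becomes $AA^*=a(A+A^*)+a_0$ with real $a,a_0$. Thus $(A-a)(A^*-a)$ is a constant, which is nonzero because $A$ is not constant. Solving for $A$ and using (F1) and (F2) extends the relation to the whole axis. Invert it and evaluate the resulting measures on $(y,\infty)$. For $g(y)=G_1((y,\infty))$, this gives $\int g(x+y)G_1(dx)=ag(y)$. Necessarily $a>0$, and (F3) applies. ∎

### Proof of Proposition 3.2

To first order in $\Delta$, the map $L_{\vartheta+\Delta}L_\vartheta^{-1}$ is a displacement by an affine vector field. Its components along the two axes contribute an element of $\mathbb H$ to $\dot F\Delta$. Its transversal components contribute $vA_\ell(u)+uB_\ell(v)$. Here $A_\ell$ and $B_\ell$ are the transforms of $\ell_1G_1$ and $\ell_2G_2$, for some real affine functions $\ell_1,\ell_2$.

The intercepts and slopes of the two lines are local coordinates for $\vartheta$ when $\delta\neq0$. So $\ell_1=\ell_2=0$ only if $\Delta=0$. The hypothesis becomes
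$$NF^*=N^*F,\qquad N=C_1(u)+C_2(v)+vA_\ell(u)+uB_\ell(v).\tag{A.7}$$

*Step 1. The function $\ell_1$ is constant.*

Let $[\,\cdot\,]$ denote the class of a function of $u$ modulo $\operatorname{span}(1,u,A,A^*)$. Passing to classes in (A.7) removes all terms containing $C_2$, as well as $uB_\ell B^*$ and $uB_\ell^*B$. The remaining functions of $v$ are entire. Replace $v$ by $-v$, invert the transform in $v$, and restrict to $y>0$. We obtain the identity of distributions
$$[C_1]\,G_2-[A_\ell]\,G_2'+[uA]\,\ell_2G_2=0\quad\text{on }(0,\infty).\tag{A.8}$$

Suppose that $[A_\ell]\ne0$. Then $G_2'=(a+by)G_2$, so $G_2$ has a log-quadratic density. Moreover $b\ne0$, because $B$ is entire. The coefficient of $y$ in (A.8) gives $b[A_\ell]=\ell_2'[uA]$, so the slope $\ell_2'$ is nonzero. By Lemma A.1(a) we can invert this relation and get $\ell_2'G_1'=(b\ell_1+c)G_1$ on $(0,\infty)$. Thus $G$ is piecewise normal, which is excluded.

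Hence $[A_\ell]=0$. By Lemma A.1(a), $\ell_1G_1$ is a multiple of $G_1$. So $\ell_1$ is a constant $c_1$.

*Step 2. If $G_1$ is not exponential, then $\Delta=0$.*

In this case $[uA]\ne0$ by Lemma A.1(a), so (A.8) forces $\ell_2$ to be a constant $c_2$. Now take (A.7) modulo $\operatorname{span}(1,A,A^*)$ in $u$ and modulo $\operatorname{span}(1,B,B^*)$ in $v$. In the tensor product of the two quotients,
$$c_1\,(AA^*)\otimes v+c_2\,u\otimes(BB^*)=0.$$
The first term is odd in $v$ and the second is even, so both vanish. By Lemma A.1, applied to $A$ and to $B$, none of the four factors is zero in its quotient. Hence $c_1=c_2=0$.

*Step 3. If $G_1$ is exponential, then $\Delta=0$.*

Here $A=a/(\kappa+u)$ with $a,\kappa>0$, so $[uA]=0$. By (A.8), $C_1=k_0+ku+k_1A+k_2A^*$. Subtracting $k_1F$ from $N$ preserves (A.7), and $k_0$ can be moved into $C_2$. For almost every $v$, (A.7) is an identity of rational functions of $u$. Its double pole at $u=\kappa$ gives $k_2=0$. Thus
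$$h:=\frac NF=\frac{(\kappa+u)\{u(k+B_\ell)+C_2\}+ac_1v}{a+(\kappa+u)B},\qquad h(u,v)=h(-u,-v).$$

For small $v$, the only possible pole of $h(\cdot,v)$ is $-\kappa-a/B(v)$, in the left half-plane. By the symmetry of $h$, any pole must also lie in the right half-plane. So there is none, and $h$ is affine in $u$ with slope $(k+B_\ell)/B$.

Further, $h(-\kappa,v)=c_1v$, and hence $h(\kappa,v)=-c_1v$. The slope therefore equals $-c_1v/\kappa$. Inverting $k+B_\ell=-c_1vB/\kappa$ gives $\kappa\ell_2G_2=-c_1G_2'$ on $(0,\infty)$. If $c_1\ne0$, then $G$ is piecewise normal. So $c_1=0$ and $\ell_2=0$.

*Step 4. The function $C$ is a multiple of $F$.*

We now have $CF^*=C^*F$ with $C=C_1+C_2$. Modulo constants in each variable,
$$C_1\otimes B^*-C_1^*\otimes B+A^*\otimes C_2-A\otimes C_2^*=0.$$
By Lemma A.1(a), $C_1=aA+bA^*$ and then $C_2=aB-bB^*$, up to constants. So $C=aF+b(A^*-B^*)+c$. Substitution gives
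$$b\{(A^*)^2-(B^*)^2-A^2+B^2\}+c(F^*-F)=0.$$
This holds for all $v$, and (A.1) yields $b=c=0$. Finally, $a$ is real because $C\in\mathbb H$. ∎

### Proof of Theorem 4.1

We have $\mathscr D_n(\vartheta)\le U_n:=\sqrt n\|\hat\phi_n-\phi_n\|$, and $\mathsf EU_n^2\le1$. Replacing one observation changes $U_n$ by at most $2/\sqrt n$. The bounded differences inequality (McDiarmid, 1989) gives $\mathsf P(U_n>1+x)\le e^{-x^2/2}$. Under $\mathcal H_0$, $\mathscr T_n\le\mathscr D_n(\vartheta)$. ∎

For the next results, put $S_0(\omega)=S(M^\top\omega)$ and define
$$TD=S_0\operatorname{Im}(F\overline D),\qquad J\Delta=S_0\operatorname{Im}\{(\dot F\Delta)\overline F\},\qquad D\in\mathbb H,\ \Delta\in\mathbb R^4.$$
Let $F_n=(\Phi_{\vartheta,G_n})^\vartheta\in\mathbb H$. Since $F_n\to F$ uniformly on $\mathcal Q$, for large $n$ every $C\in\mathbb H$ can be written uniquely as $C=cF_n+D$ with $c$ real and $D\perp F$.

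**Lemma A.2.** *Let the assumptions of Theorem 4.3(iii) hold. The map $(D,\Delta)\mapsto TD+J\Delta$ is bounded below on $F^\perp\times\mathbb R^4$. As $n\to\infty$ and $\Delta\to0$,*
$$\operatorname{Im}(\phi_n^{\vartheta+\Delta}\overline C)=TD+cJ\Delta+o(\|D\|_{\mathcal Q}+|c||\Delta|)\quad\text{in }L^2(\mathcal Q),\tag{A.9}$$
*uniformly in $C$. Consequently, for some $c_0>0$, all large $n$, all small $\Delta$ and all $C\in\mathbb H$,*
$$\|\operatorname{Im}(\phi_n^{\vartheta+\Delta}\overline C)\|_{\mathcal Q}\ge c_0|\Delta|\,\|C\|_{\mathcal Q}.\tag{A.10}$$

*Proof.* For fixed $\omega_1$, consider the quadratic form $z\mapsto\int S_0^2\{\operatorname{Im}(F\bar z)\}^2d\omega_2$ on $\mathbb C=\mathbb R^2$. It is positive definite because $1,B,B^*$ are independent, and it is continuous in $\omega_1$. Hence $T$ is bounded below on functions of $\omega_1$ alone. The same holds for functions of $\omega_2$ alone.

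The cross term $\langle TD_1,TD_2\rangle$ is given by an integral operator with a bounded kernel, which is compact. On pairs $(D_1,D_2)$, the operator $T^\top T$ is therefore invertible plus compact. So $T$ has closed range, and adding the finite-dimensional range of $J$ keeps the range closed. By Proposition 3.2, the map is injective on $F^\perp\times\mathbb R^4$. Thus it is bounded below.

Assumption D makes $|z|$ uniformly integrable under $G_n$. Hence, uniformly on $\mathcal Q$,
$$\phi_n^{\vartheta+\Delta}=S_\Delta\,\{F_n+\dot F\Delta+o(|\Delta|)\},$$
where $S_\Delta$ is real and tends uniformly to $S_0$. Multiplying by $c\overline{F_n}+\overline D$ and using $\operatorname{Im}|F_n|^2=0$ gives (A.9). Finally, for $|\Delta|\le1$, the sum $\|D\|_{\mathcal Q}+|c||\Delta|$ is at least a constant times $|\Delta|\|C\|_{\mathcal Q}$. This gives (A.10). ∎

**Lemma A.3.** *Let $\mathcal H_A$ and Assumptions D and E hold. Let $\vartheta_n'\in\mathcal K$, $G_n'\in\mathcal G$ and $S_n':\mathbb R^2\to[-1,1]$, and put $\Phi_n'=\Phi_{\vartheta_n',G_n'}$. Suppose that $\rho_n=\|S_n'\Phi_n'-\phi_n\|\to0$ along a subsequence. Then $\vartheta_n'\to\vartheta$ along it. If $G$ is not piecewise normal at $\tau$, then $|\vartheta_n'-\vartheta|=O(\rho_n)$.*

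*Proof.* Along a further subsequence, $S_n'\Phi_n'\to\phi:=S\Phi_{\vartheta,G}$ almost everywhere. Where $S_n'\Phi_n'\ne0$, the number $(\Phi_n')^2$ has the same argument as $(S_n'\Phi_n')^2$ and at least the same modulus. Therefore
$$\liminf\operatorname{Re}\{(\Phi_n')^2\}\ge\operatorname{Re}(\phi^2)$$
almost everywhere near the origin. By Fatou's lemma and the truncation inequality, the laws with characteristic functions $(\Phi_n')^2$ are tight. For independent copies $\zeta,\zeta'$ of a real variable, $\mathsf P(\zeta>a)^2\le\mathsf P(\zeta+\zeta'>2a)$. So the laws with characteristic functions $\Phi_n'$ are tight as well.

Let $(\tilde\vartheta,\tilde G)\in\mathcal K\times\mathcal G$ be any limit point of $(\vartheta_n',G_n')$. We have
$$|\operatorname{Im}(\phi_n\overline{\Phi_n'})|\le|\phi_n-S_n'\Phi_n'|,\tag{A.11}$$
so $\phi\,\overline{\Phi_{\tilde\vartheta,\tilde G}}$ is real. Theorem 3.1 gives $(\tilde\vartheta,\tilde G)=(\vartheta,G)$.

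For the rate, choose $r$ so small that $S_0>0$ on $\mathcal Q$. Apply (A.10) with $\Delta=\vartheta_n'-\vartheta$ and $C=(\Phi_n')^{\vartheta_n'}$. This $C$ belongs to $\mathbb H$ and converges to $F$. The left side of (A.10) is $O(\rho_n)$ by (A.11). ∎

### Proof of Theorem 4.2

Since $U_n=O_{\mathsf P}(1)$, it suffices to exclude fits with $\delta_n'=0$ and $\rho_n=O(n^{-1/2})$ along a subsequence. In case (i), Lemma A.3 does this.

In case (ii), such a fit has $\rho_n=o(\delta_n)$. The tightness argument of Lemma A.3 still applies. So, along a subsequence, $\Phi_n'$ and $\phi_n$ have real parts at least $1/2$ on a fixed disc around the origin. By (A.11), their arguments differ by $o(\delta_n)$ in $L^2$ of the disc. In the real coordinates $u=s+\beta t$ and $t$,
$$\arg\phi_n=(\eta-\beta\tau)t+\chi_n(u)+\delta_n t\,m_2(u)+o(\delta_n),$$
where $\chi_n(u)=\arg\int e^{iuz}dG_n$ and $\chi_n'\to m_1$ uniformly.

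Let $b_n=\beta_n'-\beta$, which is bounded. The operator $\partial_t-b_n\partial_u$ maps $\arg\Phi_n'$ to a constant. Hence, for some constants $a_n$ and in the sense of distributions,
$$a_n-b_n\chi_n'+\delta_n(m_2-b_n t\,m_2')=o(\delta_n).$$
Since $1$ and $m_1$ are independent, $a_n$ and $b_n$ are $O(\delta_n)$. Dividing by $\delta_n$ and passing to a limit gives $m_2\in\operatorname{span}(1,m_1)$. This contradicts Assumption C. ∎

### Proof of Theorem 4.3

Every $\vartheta'\in\mathscr C_n\cup\{\bar\vartheta_n\}$ admits $G'$ and $S'$ with
$$\sqrt n\,\|S'\Phi_{\vartheta',G'}-\phi_n\|\le c_\alpha+2U_n+2.$$
For a constant $a$, consider the deterministic supremum of $|\vartheta'-\vartheta|$ over all fits for which the left side is at most $a$. By Lemma A.3, this supremum tends to zero, and it is $O(n^{-1/2})$ in case (ii). Since $U_n=O_{\mathsf P}(1)$, parts (i) and (ii) follow.

For (iii), put $\mathbb G_n=\sqrt n(\hat\phi_n-\phi_n)$. Then
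$$\mathsf E|\mathbb G_n(\xi)|^2\le1,\qquad\mathsf E|\mathbb G_n(\xi)-\mathbb G_n(\xi')|^2\le2\{1-\operatorname{Re}\phi_n(\xi-\xi')\}.$$
The $\phi_n$ are equicontinuous. Approximation by averages over the cells of a fine grid therefore shows that $\mathbb G_n$ is tight in $L^2$ of every square. Linear changes of variable act continuously on $L^2$, uniformly on its compact subsets. Hence $\|\mathbb G_n^{\vartheta+\Delta}-\mathbb G_n^\vartheta\|_{\mathcal Q}=o_{\mathsf P}(1)$, uniformly in $|\Delta|\le2n^{-1/4}$.

The empirical law of the $W_i$ converges weakly in probability, so $\hat\phi_n-\phi_n=o_{\mathsf P}(1)$ uniformly on compact sets. Put $E_n=\operatorname{Im}(\mathbb G_n^\vartheta\overline F)$. With (A.9) we obtain, uniformly in these $\Delta$ and in $C=cF_n+D$,
$$\operatorname{Im}(\hat\phi_n^{\vartheta+\Delta}\overline C)=TD+cJ\Delta+cn^{-1/2}E_n+o_{\mathsf P}\big(\|D\|_{\mathcal Q}+|c||\Delta|+|c|n^{-1/2}\big).\tag{A.12}$$

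Take $\Delta=\hat\vartheta_n-\vartheta$ and a unit vector $C$ that attains $\lambda_n(\hat\vartheta_n)$ up to $n^{-2}$. By (ii), $\vartheta$ is feasible with probability tending to one, and $\lambda_n(\vartheta)=O_{\mathsf P}(1/n)$. Lemma A.2 and (A.12) now give $\|D\|_{\mathcal Q}+|c||\Delta|=O_{\mathsf P}(n^{-1/2})$. It follows that $|c|\to1/\|F\|_{\mathcal Q}$ in probability.

Consider the strongly convex function $\|TD'+J\Delta'+E_n\|_{\mathcal Q}^2$ on $F^\perp\times\mathbb R^4$. Its minimizer is $O_{\mathsf P}(1)$. With probability tending to one, it yields the feasible competitor $\vartheta+\Delta'/\sqrt n$, with $C$ proportional to $F_n+D'/\sqrt n$. By (A.12), $\sqrt n(D/c,\Delta)$ therefore minimizes this function up to $o_{\mathsf P}(1)$.

Let $K$ be $J$ followed by the projection on the orthogonal complement of the range of $T$. It is injective by Lemma A.2, and we have shown that
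$$\sqrt n(\hat\vartheta_n-\vartheta)=-(K^\top K)^{-1}K^\top E_n+o_{\mathsf P}(1).$$
This is the asserted expansion with the bounded continuous function
$$\psi(w)=-(K^\top K)^{-1}K^\top\big[\omega\mapsto\operatorname{Im}\{e^{i\omega\cdot L_\vartheta(w)}\overline{F(\omega)}\}\big].$$
Indeed, at $w=W_i$ the bracket has expectation $-TC^{(i)}$, where $C^{(i)}\in\mathbb H$ is the characteristic function of the $i$th error-free point. Since $K^\top T=0$, we get $\mathsf E\psi(W_i)=0$. The limit $V$ exists by the weak convergence of $G_n$, and Lindeberg's theorem finishes the proof. ∎

### Proof of Remark 4.4

Lemmas A.2 and A.3 use only two properties of $\phi_n$. One is its locally uniform convergence. The other is its expansion with a real factor $S_\Delta$, in the ray coordinates of the true parameter. Both persist when the parameter and the error law converge.

Independence enters parts (i) and (ii) only through $U_n=O_{\mathsf P}(1)$. Under mixing, the covariance inequality for bounded variables bounds $\mathsf EU_n^2$ by a constant times $1+\sum_k\alpha(k)$. ∎

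### Proof of Theorem 4.5

We construct a path of models whose first derivative vanishes, and compare its points $t$ and $-t$ so that the second-order terms cancel too. A similar cancellation gives the rate $n^{-1/6}$ in finite mixtures (Heinrich and Kahn, 2018).

*The path.* In ray coordinates, let $\Sigma_0$ be the error covariance and let $g_1,g_2$ be the densities of $G_1,G_2$. The functions $\ell_j=g_j'/g_j$ are affine, and $\ell_2$ is not constant because $G\in\mathcal L$. For a smooth $\varphi$ with bounded derivatives, integration by parts along each half-axis gives
$$\int\{\partial_x+\ell_1(x)\}\{\partial_y+\ell_2(y)\}\varphi\,d\mu=-\nu(\varphi),\tag{A.13}$$
where
$$\nu(\varphi)=g_1(0)\{\partial_y+\ell_2(0)\}\varphi(0,0)+g_2(0)\{\partial_x+\ell_1(0)\}\varphi(0,0).$$

For $\zeta=(x,y)$, put $\Lambda_t\zeta=(x+t\ell_2(y),\,y+t\ell_1(x))$. Let $\Sigma_t$ be $\Sigma_0$ with $t$ added to both off-diagonal entries. Let $k_t(\cdot,\zeta)$ be the normal density with mean $\Lambda_t\zeta$ and covariance $\Sigma_t$. Define
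$$q_t(w)=\int k_t(w,\zeta)e^{t\ell_1(x)\ell_2(y)}\mu(d\zeta),\qquad d_t(w)=\nu(k_t(w,\cdot))/q_t(w).$$
On each half-axis the exponent is affine, so the tilted measure has all moments for small $t$. By (A.13) and the heat equation,
$$\partial_tq_t|_{t=0}+q_0d_0=0.\tag{A.14}$$

The functional $\nu$ is not a measure, so we approximate it. Put $h=|t|^{1/3}$. Rescaling fixed polynomial kernels on $[0,1]$ gives a signed measure $\nu_h$ with three properties: it lives on the parts $[0,h]$ of the half-axes, it has a density of order $h^{-2}$, and it agrees with $\nu$ on polynomials of degree at most six. Since $|t|h^{-2}\to0$, the measure
$$\mu_t=e^{t\ell_1\ell_2}\mu+t\nu_h$$
is positive for small $t$. By Taylor's formula, $|\nu_h(\varphi)-\nu(\varphi)|$ is at most $O(h^6)=O(t^2)$ times the supremum of the seventh derivatives of $\varphi$ on the unit disc. Define $p_t$ and $r_t$ by
$$p_t=\int k_t(\cdot,\zeta)\mu_t(d\zeta)=q_t(1+td_t+t^3r_t).$$

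*The Hellinger distance.* For $j\le3$, the ratios $\partial_t^jq_t/q_t$ are conditional expectations, given $w$, of polynomials in $(w,\zeta)$. By Jensen's inequality, each of their moments under $q_t$ is bounded for small $t$.

The same holds for $\partial_t^j(q_td_t)/q_t$ and for $r_t$. Indeed, for $|\zeta|\le1$ the relevant derivatives of $k_t(w,\zeta)$ are at most $ae^{a|w|}k_t(w,0)$ for some constant $a$. Also $q_t(w)\ge a^{-1}e^{-a|w|}k_t(w,0)$. Each moment is thus bounded by an exponential moment of a normal law.

It follows that $s_t=\sqrt{q_t}\,(1+td_t/2-t^2d_t^2/8)$ has a third $t$-derivative that is bounded in $L^2(\mathbb R^2)$. Its first derivative at zero vanishes by (A.14). For $x\ge-1$ we have $|\sqrt{1+x}-1-x/2+x^2/8|\le|x|^3$, so $\|\sqrt{p_t}-s_t\|_{L^2}=O(|t|^3)$. Therefore
$$\|\sqrt{p_t}-\sqrt{p_{-t}}\|_{L^2}=O(|t|^3).$$
The masses of $p_{\pm t}$ tend to one, so normalization preserves this bound. For $t=c'n^{-1/6}$ with a small $c'$, the two $n$-fold products are within total variation distance $1/2$.

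*The parameters.* In the original coordinates, the normalized $p_t$ is an instance of model $(\mathcal M)$ with normal errors. Its broken line is the image of the half-axes under $L_\vartheta^{-1}\Lambda_t$. Its input law is obtained from $G$ by small exponential tilts, small affine changes, and a vanishing perturbation near $\tau$. It therefore has the stated tail and convergence properties.

Since $\ell_2'\ne0$, the left slope moves with nonzero speed at $t=0$. This gives the separation of order $n^{-1/6}$. The changepoint is $\tau_t=\tau+t\{\ell_2(0)-\ell_1(0)\}$. For $G=\mathsf N(m,\sigma^2)$, this equals $\tau+2t(\tau-m)/\sigma^2$, which proves the last assertion. ∎
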